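# Sharp Rates for Model-Agnostic Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Aggregation of Teacher Ensembles (PATE) trains ordinary classifiers on disjoint parts of a private dataset and transfers their votes to a student through public unlabeled data. Consider a class of VC dimension $d$, $n$ private examples and $m$ public points, and put $\Lambda=d^{3/2}/(n\epsilon)$. Liu, Zhu, Chaudhuri and Wang proved an excess risk of $\tilde O(\Lambda^{\tau/(2-\tau)}+d/m)$ under the Tsybakov noise condition with parameter $\tau$. With the same kind of teachers and a different aggregation step, we obtain $\tilde O(\Lambda^{1/(2-\tau)}+d/m)$. This has the exponent of non-private learning and needs no knowledge of $\tau$. We also determine the best exponent when the student must lie in the class, and when the class need not contain the Bayes classifier. In particular, PATE can be made consistent for agnostic learning, with rate $\Lambda^{1/4}$. Our lower bounds match these powers of $\Lambda$, up to logarithms, for every aggregator that relies only on the accuracy of its teachers.

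## 1 Introduction

Differential privacy (DP) limits what a trained model can reveal about any one training example. The requirement is severe: even thresholds on the line cannot be learned under it (Alon, Livni, Malliaris and Moran, 2019). A public unlabeled sample removes this obstruction, and PATE (Papernot et al., 2017, 2018) is a widely used way to exploit one.

> **The PATE framework.**
> 1. Divide the private data into $K$ disjoint parts.
> 2. Run a non-private learner once on each part, producing $K$ teachers.
> 3. Privately release information about the teachers' votes on the public points.
> 4. Train a student from what was released.

The framework is *model-agnostic*: its privacy does not depend on how the teachers were trained. Bassily, Thakkar and Thakurta (2018) gave its first learning guarantees. Liu, Zhu, Chaudhuri and Wang (2021) strengthened them and covered noisy labels under the Tsybakov noise condition (TNC). With $m$ optimized, their main theorem gives excess risk
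$$\tilde O\big(\Lambda^{\tau/(2-\tau)}+d/m\big),\qquad \Lambda:=\frac{d^{3/2}}{n\epsilon}.\tag{1}$$

Non-private empirical risk minimization (ERM) has exponent $1/(2-\tau)$. The exponent in (1) is smaller by a factor $\tau$ and vanishes as $\tau\to0$. We show that this loss is avoidable, and we identify the restrictions under which part of it returns.

**Table 1.** Excess risk of PATE, ignoring logarithms. The last column is the optimal power of $\Lambda$ when $m\ge n$, in the sense of Theorem 7.

| Setting | Liu et al. (2021) | New upper bound | Optimal exponent |
|---|---|---|---|
| TNC | (1) | $\Lambda^{\frac1{2-\tau}}+\frac dm$ | $\frac1{2-\tau}$ |
| TNC, student in $\mathcal H$ | (1) | $\Lambda^{\frac1{3-\tau}}+\frac dm$ | $\max\{\frac\tau{2-\tau},\frac1{3-\tau}\}$ |
| Bernstein condition | (1) | $\Lambda^{\frac1{4-2\tau}}+(\frac dm)^{\frac1{2-\tau}}$ | $\max\{\frac\tau{2-\tau},\frac1{4-2\tau}\}$ |
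| Agnostic | inconsistent | $\Lambda^{\frac14}+\sqrt{\frac dm}$ | $\frac14$ |

**Summary of results.**

1. With $\tilde O(\sqrt d/\epsilon)$ teachers, a private student can have $8/3$ times their average excess risk over the Bayes classifier, plus $\tilde O(d/m)$. Under TNC this improves (1) polynomially for every $\tau<1$.
2. A second aggregator preserves vote fractions, and its student lies in the class. It improves (1) for $\tau<2-\sqrt2$ under TNC, and for $\tau<1/2$ under the weaker Bernstein condition given enough public data.
3. All these powers of $\Lambda$ are optimal for black-box teachers. Thus the factor $d^{3/2}$ is inherent in the framework. Moreover TNC and the Bernstein condition, which give ERM the same rate, give PATE different rates.

**Motivation and applicability.** Teachers are trained once, on unmodified data, and are then only evaluated on public points. They can therefore belong to institutions that never share data, and the privacy guarantee covers the replacement of an institution's entire dataset. Both students are computed with polynomially many ERM calls, all on public points.

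## 2 Related Work

### 2.1 Private Learning with Public Data

Outside PATE, the exponential mechanism over a cover built from public data learns agnostically to excess risk $\alpha$ with $\tilde O(d/\alpha^2+d/(\alpha\epsilon))$ private and $\tilde O(d/\alpha)$ public examples (Beimel et al., 2016; Alon, Bassily and Moran, 2019; see also Hopkins et al., 2022). This is statistically better than PATE in the agnostic case, but it enumerates a cover of size exponential in $d$.

Block et al. (2024) gave oracle-efficient agnostic learners. Their private sample sizes are roughly $d\epsilon^{-3}\alpha^{-14}$ in general and $d\epsilon^{-1}\alpha^{-5}$ for convex classes, and their dedicated classification algorithm is quadratic in $d$. These algorithms optimize perturbed objectives mixing private and public data, and do not exploit noise conditions. Under TNC our bound $\tilde O(d^{3/2}\epsilon^{-1}\alpha^{\tau-2})$ has a better dependence on $\alpha$ than any agnostic bound when $\tau>0$. The bounds linear in $d$ are preferable when $d$ is very large. Within PATE, (1) is the best earlier result that we know.

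### 2.2 Private Prediction and Soft Votes

Dwork and Feldman (2018) use voting and averaging to answer a single query privately. Nandi and Bassily (2020) answer many agnostic queries after an inefficient relabeling of the private data. Yan (2026) answers adversarial queries by retraining the teachers along the way. Hamm et al. (2016) train a convex student on vote fractions.

### 2.3 Query Release and Fingerprinting

We treat the teachers as rows of a database and the public points as counting queries. The loop in Algorithm 1 is then DualQuery (Gaboardi et al., 2014), which builds on Freund and Schapire (1996) and Dwork, Rothblum and Vadhan (2010). Our contribution there is to see that *constant* query accuracy already transfers the teachers' excess risk.

Algorithm 2 iterates the projection mechanism (Nikolov et al., 2013; Dwork, Nikolov and Talwar, 2015). Its rescaling between rounds is in the spirit of Kamath et al. (2019).

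The lower bounds use fingerprinting (Bun et al., 2014; Dwork, Smith, Steinke, Ullman and Vadhan, 2015) with a conjugate prior, as in Narayanan (2023). The hard class is built from random-hyperplane hashes (Charikar, 2002).

## 3 Preliminaries

### 3.1 Symbols and Notations

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, with $d\ge1$. The private examples are i.i.d. from $\mathcal D$. The public points $x_1,\dots,x_m$ are independent draws from its marginal. Write
$$\mathrm{Err}(h)=\mathbb P(h(x)\ne y),\qquad \mathrm{Dis}(h,g)=\mathbb P(h(x)\neq g(x)).$$
Let $h^*$ minimize $\mathrm{Err}$ over $\mathcal H$, and put $\mathcal E(h)=\mathrm{Err}(h)-\mathrm{Err}(h^*)$.

The *Bernstein condition* with $\tau\in[0,1]$ and $\eta\ge1$ says that
$$\mathrm{Dis}(h,h^*)\le\eta\,\mathcal E(h)^\tau\quad\text{for all }h\in\mathcal H.\tag{2}$$
For $\tau=0$ it always holds, which is the agnostic case. Following Liu et al. (2021), by *TNC* we mean that $h^*$ is the Bayes classifier $h_{\rm Bayes}$ and (2) holds for every classifier $h$. They observe that the Bernstein condition suffices for (1).

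The symbol $C$ denotes absolute constants that may change between occurrences. The notation $\tilde O$ hides dependence on $\eta$ and polylogarithmic factors in $n,m,1/\delta$ and the inverse failure probability. We make the usual measurability assumptions.

### 3.2 Differential Privacy and PATE

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for every event $E$ and all inputs $D,D'$ that differ in one entry.

An *aggregator* maps teachers $\hat h_1,\dots,\hat h_K$ and the public sample to a student $\hat h^S$, and is $(\epsilon,\delta)$-DP with respect to replacing one teacher. The whole PATE procedure is then $(\epsilon,\delta)$-DP. The aggregator is *proper* if $\hat h^S\in\mathcal H$.

We assume $\epsilon\le\log(1/\delta)$ and set $\rho=\epsilon^2/(9\log(1/\delta))$. By Lemma 12, it suffices to establish $\rho$-zero-concentrated DP ($\rho$-zCDP).

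Each teacher sees $\lfloor n/K\rfloor$ examples. Under (2), Lemma 11 shows that with high probability all ERM teachers have excess risk $\tilde O(a_K)$, where
$$a_K=(dK/n)^{1/(2-\tau)}.$$
Whenever a choice of $K$ below exceeds $n$, the corresponding risk bound is trivial.

For vectors indexed by $[m]\times\{0,1\}$, define
$$\chi_h(j,y)=\mathbb 1(h(x_j)=y),\qquad p=\frac1K\sum_k\chi_{\hat h_k},\qquad \mathsf S[v]=\frac1m\sum_{j,y}v(j,y).$$
Operations on such vectors are coordinatewise. Note that $\mathsf S[\chi_h]=1$ and $\mathsf S[1]=2$. For any $x\in\mathcal X$, let $p(y\mid x)$ be the fraction of teachers predicting $y$ at $x$.

## 4 Main Results

Section 4.1 proves the improved TNC rate. Section 4.2 treats proper students and the agnostic setting. Section 4.3 gives the lower bounds.

### 4.1 The Non-Private Exponent under TNC

The proof of (1) bounds the student's excess risk by its disagreement with $h^*$, which is of order $a_K^\tau$. Most of that disagreement can lie where the label is almost a coin flip and mistakes cost little. We keep this information by requiring that the student only predict labels that many teachers also predict.

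> **Algorithm 1 (PATE-Boost).** Given $\beta\in(0,1)$, let $T=\lceil288\log(2m)\rceil$ and $Q=\lceil C_0(d+\log(T/\beta))\rceil$, with $C_0$ from Lemma 10.
>
> For $t=1,\dots,T$:
> 1. Release $Q$ independent pairs $(j,y)$ from the distribution
> $$W_t(j,y)\propto\exp\Big(\tfrac1{12}\sum_{i<t}\big(p(j,y)-\chi_{g_i}(j,y)\big)\Big).$$
> 2. Let $g_t\in\mathcal H$ be an ERM on the $Q$ labeled points $(x_j,y)$.
>
> Output the majority vote $\hat h^S$ of $g_1,\dots,g_T$, with ties resolved to $1$.

**Theorem 1 (Guarantee of Algorithm 1).** *Let $K\ge K_0:=\big\lceil\sqrt{QT^3/(72\rho)}\,\big\rceil=\tilde O(\sqrt d/\epsilon)$. Then Algorithm 1 is $(\epsilon,\delta)$-DP. For every $\mathcal D$ and all fixed teachers in $\mathcal H$, with probability at least $1-2\beta$,*
$$\mathrm{Err}(\hat h^S)-\mathrm{Err}(h_{\rm Bayes})\le\frac8{3K}\sum_{k=1}^K\big(\mathrm{Err}(\hat h_k)-\mathrm{Err}(h_{\rm Bayes})\big)+C\,\frac{d\log^2(2m)+\log(1/\beta)}m .$$
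*In particular, under TNC with $K_0$ ERM teachers, with probability at least $1-3\beta$,*
$$\mathcal E(\hat h^S)=\tilde O\bigg(\Big(\frac{d^{3/2}}{n\epsilon}\Big)^{\frac1{2-\tau}}+\frac dm\bigg).$$

**Remark 2 (Sample complexity).** Excess risk $\alpha$ now needs $\tilde O(d^{3/2}\epsilon^{-1}\alpha^{-(2-\tau)})$ private examples, against $\tilde O(d^{3/2}\epsilon^{-1}\alpha^{-(2-\tau)/\tau})$ for (1). At $\tau=1/2$, the factor $\alpha^{-3}$ becomes $\alpha^{-3/2}$. The public sample size remains $\tilde O(d/\alpha)$. No parameter depends on $\tau$ or $\eta$, and the student makes $O(\log m)$ unweighted ERM calls on $\tilde O(d)$ points each.

The proof rests on two lemmas. The first is the DualQuery analysis, specialized to a VC class.

**Lemma 3 (Support on the public sample).** *For $K\ge K_0$, Algorithm 1 is $\rho$-zCDP. If the teachers lie in $\mathcal H$, then with probability at least $1-\beta$ we have $p(\hat h^S(x_j)\mid x_j)\ge3/8$ for all $j$.*

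*Proof.* Fix the earlier releases. Replacing one teacher changes each exponent in $W_t$ by at most $T/(12K)$, so one draw is $T/(6K)$-DP. By Lemma 12, the $QT$ draws together satisfy zCDP with parameter $QT^3/(72K^2)\le\rho$.

Put $v_t=p-\chi_{g_t}$, whose entries lie in $[-1,1]$. By Lemma 10, with probability $1-\beta$, every $g_t$ has accuracy under $W_t$ within $1/24$ of the best in $\mathcal H$. The best accuracy is at least the teachers' average accuracy $\mathbb E_{W_t}p$. Hence $\mathbb E_{W_t}v_t\le1/24$.

Let $\Phi_t$ be the normalizer of $W_t$, so that $\Phi_1=2m$. Hoeffding's lemma gives
$$\Phi_{t+1}/\Phi_t=\mathbb E_{W_t}e^{v_t/12}\le\exp\big(\tfrac1{288}+\tfrac1{288}\big).$$
Each summand of $\Phi_{T+1}$ is at most $\Phi_{T+1}$. Therefore, for all $(j,y)$,
$$\frac1T\sum_tv_t(j,y)\le\frac{12\log(2m)}T+\frac1{12}\le\frac18 .$$
The label that $\hat h^S$ rejects at $x_j$ is predicted by at most half of the $g_t$. It therefore has at most $5/8$ of the teachers' votes. ∎

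**Lemma 4 (Support on the population).** *For a classifier $g$, let $U_g=\{x:p(g(x)\mid x)<3/8\}$. With probability at least $1-\beta$, every majority vote $g$ of $T$ members of $\mathcal H$ for which $U_g$ contains no public point satisfies*
$$\mathbb P(U_g)\le C\,\big(dT\log(2m)+\log(1/\beta)\big)/m.$$

*Proof.* The teachers are fixed, so the values of $g$ on a set determine the trace of $U_g$ on it. By Sauer's lemma there are at most $(2m+1)^{dT}$ traces on $2m$ points. Apply Lemma 10. ∎

*Proof of Theorem 1.* Privacy follows from Lemma 3. Let $\Delta(x)=|2\mathbb P(y=1\mid x)-1|$. Every classifier $h$ satisfies
$$\mathrm{Err}(h)-\mathrm{Err}(h_{\rm Bayes})=\mathbb E\big[\Delta(x)\,\mathbb 1(h(x)\ne h_{\rm Bayes}(x))\big].\tag{3}$$
If the student departs from $h_{\rm Bayes}$ at a point outside $U_{\hat h^S}$, then at least $3K/8$ teachers do so too. Thus, for every $x$,
$$\mathbb 1(\hat h^S(x)\ne h_{\rm Bayes}(x))\le\frac8{3K}\sum_k\mathbb 1(\hat h_k(x)\ne h_{\rm Bayes}(x))+\mathbb 1(x\in U_{\hat h^S}).$$
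Multiply by $\Delta(x)\in[0,1]$, take expectations, and apply Lemmas 3 and 4. This proves the first bound.

Under TNC we have $h_{\rm Bayes}=h^*$. The teachers are independent of the public sample and, with probability $1-\beta$, all have excess risk $\tilde O(a_{K_0})=\tilde O(\Lambda^{1/(2-\tau)})$. The second bound follows. ∎

### 4.2 Proper Students and the Agnostic Setting

When $h_{\rm Bayes}\notin\mathcal H$, a majority of optimal teachers can be much worse than each of them (Liu et al., 2021). A *randomly chosen* teacher has no such defect. We therefore build a mixture over $\mathcal H$ that imitates the vote fractions of a large subset of the teachers.

Small fractions must be estimated more precisely than large ones. The algorithm maintains a public envelope $u_t$ for the fractions, scales the noise to it, and shrinks it from round to round.

Let $\mathcal P=\mathrm{conv}(\{0\}\cup\{\chi_h:h\in\mathcal H\})$. For this algorithm set
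$$T=\lceil\log_2(4m)\rceil,\qquad R=6T,\qquad \Gamma=(d+5)\log(2m+1),$$
$$\sigma^2=\frac{mRT}{K^2\rho},\qquad \mu=\max\Big\{\frac{\sqrt{2\Gamma T/\rho}}K,\frac\Gamma m\Big\},\qquad \gamma=6\mu R=\tilde O\Big(\frac{\sqrt d}{K\epsilon}+\frac dm\Big).$$

> **Algorithm 2 (PATE-Project).** If $\gamma>1/144$, output a fixed member of $\mathcal H$. Otherwise let $u_1\equiv1$ and $A_0=[K]$.
>
> For $t=1,\dots,T$:
> 1. Let $A_t=\{k\in A_{t-1}:\mathsf S[\chi_{\hat h_k}/u_t]\le R\}$ and $p_t=\frac1K\sum_{k\in A_t}\chi_{\hat h_k}$.
> 2. Release $z_t=p_t+\sigma\sqrt{u_t}\,\xi_t$, where $\xi_t$ is a fresh standard Gaussian vector.
> 3. Find $f_t\in\mathcal P$ minimizing $\Psi_t(f)=\mathsf S[(f-z_t)^2/u_t]+2\mu\,\mathsf S[f/u_t]$ to within $\mu R$.
> 4. Set $u_{t+1}=f_t+u_t/4+\gamma$.
>
> Write $f_T=\sum_i\lambda_i\chi_{g_i}$ with $\lambda_i\ge0$. Output $g_i$ with probability proportional to $\lambda_i$, or a fixed member of $\mathcal H$ if $f_T=0$.

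Minimizing a linear function over $\mathcal P$ takes one weighted ERM call on the public points. Since $u_t\ge\gamma$, the curvature constant of $\Psi_t$ is at most $4/\gamma$. The Frank–Wolfe method has error at most twice this constant divided by the number of steps (Jaggi, 2013, Theorem 1). So $\lceil48/\gamma^2\rceil$ calls implement Step 3, and they return the mixture explicitly.

**Theorem 5 (Guarantee of Algorithm 2).** *Algorithm 2 is proper and $(\epsilon,\delta)$-DP. Define*
$$w(x,y')=\mathbb P(y\ne y'\mid x)-\mathbb P(y\ne h^*(x)\mid x),\qquad V(h)=\mathbb E\,|w(x,h(x))|.$$
*For fixed teachers in $\mathcal H$, let $\bar a$ and $\bar V$ be the averages of $\mathcal E(\hat h_k)$ and $V(\hat h_k)$. Then, for every $\mathcal D$,*
$$\mathbb E\,\mathcal E(\hat h^S)\le4\bar a+C\big(\sqrt{\gamma\bar V}+\gamma\big).$$

The proof is in Appendix A.1. One always has $V(h)\le\mathrm{Dis}(h,h^*)$. If $h^*=h_{\rm Bayes}$, then $w\ge0$ and so $V(h)=\mathcal E(h)$.

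**Corollary 6 (Rates for proper students).** *Let $\Lambda\le1$. With ERM teachers, proper aggregators achieve each of the following bounds on $\mathbb E\,\mathcal E(\hat h^S)$:*

1. *$\tilde O(\Lambda^{1/(3-\tau)}+d/m)$ under TNC;*
2. *$\tilde O(\Lambda^{1/(4-2\tau)}+(d/m)^{1/(2-\tau)})$ under the Bernstein condition, without knowledge of $\tau$;*
3. *the earlier bound (1) under the Bernstein condition.*

*Proof.* Take the failure probabilities in Lemma 11 and Algorithm 1 small enough to contribute $O(1/n)$. Run Algorithm 2 with $K=\lceil\kappa\sqrt d/\epsilon\rceil$ for some $\kappa\ge1$. Then
$$\bar a=\tilde O\big((\kappa\Lambda)^{1/(2-\tau)}\big),\qquad \gamma=\tilde O(1/\kappa+d/m).$$

For item 1 we have $\bar V=\bar a$, so the bound is $O(\bar a+\gamma)$. Take $\kappa=\Lambda^{-1/(3-\tau)}$.

For item 2 take $\kappa=\Lambda^{-1/2}$ and let $\alpha=\Lambda^{1/(4-2\tau)}+(d/m)^{1/(2-\tau)}$, which we may assume is at most $1$. Then $\bar a=\tilde O(\alpha)$, $\bar V=\tilde O(\alpha^\tau)$ and $\gamma=\tilde O(\alpha^{2-\tau})$. Theorem 5 gives $\tilde O(\alpha)$.

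For item 3 run Algorithm 1 with $K_0$ teachers, and fit an ERM $g$ to its labels on the public points. By Lemma 3 and the triangle inequality, the empirical disagreement of $g$ with $h^*$ is at most $16/3$ times the teachers' average empirical disagreement with $h^*$. Lemma 10 and (2) give $\mathcal E(g)\le\mathrm{Dis}(g,h^*)=\tilde O(a_{K_0}^\tau+d/m)$. ∎

### 4.3 Matching Lower Bounds

The upper bounds above, like (1), use only that the teachers lie in $\mathcal H$ and are as accurate as ERM is guaranteed to be. Call teachers *admissible* for $\mathcal D$ if they are i.i.d. from a distribution on $\{h\in\mathcal H:\mathcal E(h)\le a_K\}$. We consider three settings, each with an exponent $\varphi$:

- **(a)** TNC and arbitrary aggregators, with $\varphi=\frac1{2-\tau}$;
- **(b)** TNC and proper aggregators, with $\varphi=\max\{\frac\tau{2-\tau},\frac1{3-\tau}\}$;
- **(c)** the Bernstein condition and arbitrary aggregators, with $\varphi=\max\{\frac\tau{2-\tau},\frac1{4-2\tau}\}$.

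**Theorem 7 (Limits of model-agnostic aggregation).** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $d\ge\log^3n$, $\epsilon\le1$, $\delta\le n^{-15}$, $\Lambda\le1$ and $\tau\in[0,1]$. In each of the three settings there is a class of VC dimension at most $d$ such that, for every $K\le n$, every $m$ and every aggregator, some distribution in that setting (with $\eta=3$) and some admissible teachers give*
$$\mathbb E\,\mathcal E(\hat h^S)\ge c\,(\Lambda/\log^3n)^{\varphi}.$$
*This holds even if the aggregator knows the marginal distribution of $x$.*

The proof is in Appendix A.2. If $K$ is large, the teachers may simply be inaccurate. Otherwise we divide them into groups, each clustered around its own secret vector. Every group is too small for its secret to be estimated privately, and the class is designed so that a good student must correlate with some secret.

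The theorem concerns guarantees that hold for all admissible teachers. It does not cover procedures that retrain the teachers or exploit a particular training algorithm.

## 5 Conclusion

Under TNC, PATE attains the exponent of non-private learning once its student may be a small majority vote. Requiring a proper student, or dropping the Bayes classifier from the class, costs a polynomial factor for every $\tau<1$, and we have determined both costs. In these two restricted settings, the rate of Liu et al. (2021) is optimal exactly when $\tau\ge2-\sqrt2$ and $\tau\ge1/2$, respectively.

We leave open whether the public-data term in Corollary 6(2) can be reduced to $d/m$. We also do not know whether Theorem 7 persists for teachers that are exact empirical risk minimizers.

## Appendix A. Deferred Proofs

### A.1 Proof of Theorem 5

If $\gamma>1/144$ there is nothing to prove, so assume $\gamma\le1/144$.

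**Privacy.** Fix the earlier releases, which determine $u_1,\dots,u_t$. The contribution of teacher $k$ to $p_t/\sqrt{u_t}$ then depends only on $\hat h_k$. It is a nonnegative vector of squared Euclidean norm at most $mR/K^2$. Hence $p_t/\sqrt{u_t}$ has sensitivity at most $\sqrt{2mR}/K$. By Lemma 12 each round is $(\rho/T)$-zCDP, and the algorithm is $\rho$-zCDP.

**Lemma 8 (Relative accuracy of the mixture).** *Fix the public sample and teachers in $\mathcal H$. With probability at least $1-1/m$, we have $|A_T|\ge K/2$ and, for every vector $v$ with entries in $[-1,1]$,*
$$\big|\mathsf S[v(f_T-p_T)]\big|\le\sqrt{\gamma\,\big(2\,\mathsf S[|v|\,p]+7\gamma\big)}.$$

*Proof.* **Step 1: Each projection is accurate.** In round $t$, define the linear functionals
$$N(f)=\mathsf S[f/u_t],\qquad Z(f)=\mathsf S[(z_t-p_t)f/u_t].$$
Given the past, $Z(\chi_h)$ is a centered Gaussian with variance $\sigma^2N(\chi_h)/m\le\mu^2RN(\chi_h)/(2\Gamma)$. There are at most $(m+1)^d$ vectors $\chi_h$. So, except with probability $2T(m+1)^de^{-\Gamma}\le1/m$, in every round and for every $h$,
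$$|Z(\chi_h)|\le\mu\sqrt{RN(\chi_h)}\le\tfrac\mu2\big(R+N(\chi_h)\big).$$
By convexity, $|Z(f)|\le\frac\mu2(R+N(f))$ for all $f\in\mathcal P$.

Let $e_t=(f_t-p_t)^2/u_t$. We have $p_t\in\mathcal P$ and $N(p_t)\le R$. Expanding $\Psi_t(f_t)\le\Psi_t(p_t)+\mu R$ gives
$$\mathsf S[e_t]\le2Z(f_t)-2Z(p_t)-2\mu N(f_t)+2\mu N(p_t)+\mu R\le6\mu R=\gamma.$$
Also, coordinatewise,
$$|f_t-p_t|=\sqrt{u_te_t}\le u_t/4+e_t.\tag{4}$$

**Step 2: Few teachers are dropped.** By (4), $p_t\le u_{t+1}+e_t$. Since $u_{t+1}\ge\gamma$,
$$\frac1K\sum_{k\in A_t}\mathsf S[\chi_{\hat h_k}/u_{t+1}]=\mathsf S[p_t/u_{t+1}]\le2+\mathsf S[e_t]/\gamma\le3.$$
Markov's inequality gives $|A_t\setminus A_{t+1}|\le3K/R=K/(2T)$. As $A_1=[K]$, we get $|A_T|\ge K/2$.

**Step 3: The envelope contracts.** By (4) and $p_t\le p$,
$$u_{t+1}-2p\le\tfrac12(u_t-2p)+e_t+\gamma.$$
So $D_t=\mathsf S[(u_t-2p)_+]$ satisfies $D_1\le2$ and $D_{t+1}\le D_t/2+3\gamma$. Hence $D_T\le2^{2-T}+6\gamma\le7\gamma$. By Cauchy–Schwarz,
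$$\mathsf S[v(f_T-p_T)]^2\le\mathsf S[e_T]\;\mathsf S[v^2u_T]\le\gamma\big(2\,\mathsf S[|v|\,p]+7\gamma\big).\qquad∎$$

**Utility.** Note that $\mathcal E(h)=\mathbb E\,w(x,h(x))$. We also write $w$ for the vector with entries $w(x_j,y)$.

Apply Lemma 10, with failure probability $1/m$, to the sets $\{x:\pm w(x,h(x))>s\}$ for $h\in\mathcal H$ and $s\in[0,1]$. They have at most $2(2m+1)^{d+1}$ traces on $2m$ points. Integrate over $s$, using Jensen's inequality and $\Gamma/m\le\gamma$. This gives, for all $h\in\mathcal H$,
$$\big|\mathcal E(h)-\mathsf S[w\chi_h]\big|\le C\big(\sqrt{\gamma\,\mathsf S[|w|\chi_h]}+\gamma\big),\qquad \mathsf S[|w|\chi_h]\le2V(h)+C\gamma.\tag{5}$$

Suppose that (5) and the conclusion of Lemma 8 hold, and put $\Xi=\sqrt{\gamma(\bar V+\gamma)}$. By (5),
$$\mathsf S[|w|p_T]\le\mathsf S[|w|p]\le C(\bar V+\gamma).$$
Lemma 8 with $v=|w|$ gives the same bound, with a larger constant, for $\mathsf S[|w|f_T]$.

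Now apply (5) with Jensen's inequality to the mixture $f_T$, then Lemma 8 with $v=w$, then (5) to the mixture $p_T$:
$$\sum_i\lambda_i\mathcal E(g_i)\le\mathsf S[wf_T]+C\Xi\le\mathsf S[wp_T]+C\Xi\le\frac1K\sum_{k\in A_T}\mathcal E(\hat h_k)+C\Xi\le\bar a+C\Xi.$$
The last step uses $\mathcal E\ge0$ on $\mathcal H$.

Finally, Lemma 8 with $v\equiv1$ gives $\sum_i\lambda_i=\mathsf S[f_T]\ge\frac12-3\sqrt\gamma\ge\frac14$. Normalizing the weights therefore costs a factor of at most $4$. The two failure events add at most $2/m\le\gamma$ to the expectation. ∎

### A.2 Proof of Theorem 7

Notation introduced here is local to this subsection. Labels are $\pm1$, and $n$ exceeds a sufficiently large absolute constant. Put
$$L=\frac{\Lambda}{\log^3n},\qquad\kappa=\frac{K\epsilon\log^3n}{\sqrt d},\qquad a=a_K=(\kappa L)^{1/(2-\tau)},\qquad\alpha=L^\varphi.$$
The hypotheses give $1/n\le L\le\alpha\le L^{\tau/(2-\tau)}\le1$, together with $a\ge1/n$ and $d\le n^{2/3}$. We must force excess risk $\Omega(\alpha)$.

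#### The class

Let $q=\lfloor d/(4\log n)\rfloor$, and let $\ell$ be the least odd integer that is at least $8\log n$. For $\theta\in\mathbb R^q\setminus\{0\}$ and $u=(u_1,\dots,u_\ell)\in(\mathbb R^q)^\ell$, define
$$\psi_\theta(u)=\prod_{l=1}^\ell\mathrm{sign}\langle u_l,\theta\rangle .$$
For standard Gaussian $u$,
$$\mathbb E_u[\psi_\theta\psi_{\theta'}]=\big(1-2\angle(\theta,\theta')/\pi\big)^\ell.\tag{6}$$

Let $N=\lceil4/\alpha\rceil\le5n$. The domain consists of two atoms $x_\circ,x_\bullet$ and $N$ *regions*. Region $b$ contains the points $(b,\sigma,u)$ with $\sigma\in\{\pm1\}^{n^3}$. The class consists of the hypotheses $h_{b,i,\theta}$, for $b\le N$ and $i\le n^3$, defined as follows.

- On region $b$, it predicts $\sigma_i\psi_\theta(u)$.
- On the other regions and at $x_\circ$, it predicts $+1$.
- At $x_\bullet$, it predicts $+1$ if and only if $(b,i)=(1,1)$.

Sauer's lemma for halfspaces bounds the number of patterns on $d$ points by $Nn^3(d\ell+1)^q\le n^{5+q}<2^d$. So the VC dimension is less than $d$. The class does not depend on $K$.

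In all our distributions, $\sigma$ is uniform and $u$ is an independent standard Gaussian within each region. Both atoms have label $+1$, and $x_\circ$ receives all unassigned mass. The marginal never depends on the secrets below, so we treat the public sample as part of the aggregator's randomness.

#### Teachers clustered around secrets

Given an integer $M$ with $\kappa\le M\le n^3$, set
$$J=\lceil K\epsilon/M\rceil,\qquad t=10\sqrt{\log n},\qquad\nu=16t(J-1)/\sqrt q.$$
Since $J-1\le K\epsilon/M$,
$$4\ell t\nu\le C\,\frac{\log^{5/2}n}{\log^3n}\cdot\frac\kappa M\le\frac\kappa{16M}.\tag{7}$$
In particular $\nu\le1$.

A *draw* consists of independent standard Gaussians $\theta_g,Z_{g,j}\in\mathbb R^q$ for $g\le M$ and $j\le J$. Put $Y_{g,j}=\theta_g+\nu Z_{g,j}$. Each group $g$ will be associated with a pair $(b,i)$. Given the draw, each teacher independently picks a uniform $(g,j)$ and outputs $h_{b,i,Y_{g,j}}$. Define the band
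$$\mathcal B_g=\{u:\min_l|\langle u_l,\theta_g\rangle|<2\nu t\sqrt q\}.$$

**Lemma 9 (The secrets stay hidden).**

1. *With probability at least $1/2$ the draw is* regular, *meaning that for all $g,j$,*
$$\mathbb P_u(\mathcal B_g)\le\frac\kappa{16M},\qquad\mathbb P_u\big(\psi_{Y_{g,j}}\ne\psi_{\theta_g},\ u\notin\mathcal B_g\big)\le n^{-2}.$$
2. *Fix $g$. Let $F(u)\in[-1,1]$ be a function computed from the student and from the secrets $\theta_{g'}$ with $g'\ne g$. Then $\mathbb E\,\big|\mathbb E_u[F\psi_{\theta_g}]\big|\le2n^{-4}$.*

*Proof.* For part 1, each of the events $\|\theta_g\|>\sqrt q/2$ and $\|Z_{g,j}\|\le2\sqrt q$ fails with probability at most $e^{-q/4}$. Since $q\ge\frac15\log^2n$, they all hold with probability at least $1/2$. In that case $\mathbb P_u(\mathcal B_g)\le4\ell t\nu$, and (7) applies. If $\nu>0$, a sign change outside the band requires $|\langle u_l,Z_{g,j}\rangle|\ge2t\sqrt q$ for some $l$. This has probability at most $2\ell e^{-t^2/2}\le n^{-2}$. If $\nu=0$ there are no sign changes.

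For part 2, drop the index $g$ and let $\zeta=n^{-4}$.

**Step 1: Correlation gives a short list.** Scan a fixed dense sequence of unit vectors. Keep $v$ if $|\mathbb E_u[F\psi_v]|>\zeta$ and $|\langle v,v'\rangle|\le1/2$ for every $v'$ already kept. By (6), distinct kept vectors satisfy $|\mathbb E_u\psi_v\psi_{v'}|\le3^{-\ell}\le\zeta^2/2$. For any $s$ kept vectors and suitable signs, Cauchy–Schwarz gives
$$s\zeta\le\Big\|\sum\pm\psi_v\Big\|_{L_2}\le\sqrt{s+s^2\zeta^2/2}.$$
So at most $2n^8$ vectors are kept. Pad the list with zeros to this length. If $|\mathbb E_u[F\psi_\theta]|>\zeta$, then by the continuity implied by (6), some listed $v$ has $|\langle v,\theta\rangle|\ge\|\theta\|/2$.

**Step 2: Privacy.** Fix a position in the list, with entry $v$. Let $N_j$ be the number of teachers that picked $(g,j)$. If these teachers were replaced by a fixed hypothesis, the resulting entry would be independent of $Z_j$. Group privacy therefore gives, conditionally on the teachers' picks,
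$$\mathbb P(|\langle v,Z_j\rangle|>t)\le e^{\epsilon N_j}\big(2e^{-t^2/2}+K\delta\big).$$
The variable $N_j$ is binomial with mean at most $1/\epsilon$, so $\mathbb Ee^{\epsilon N_j}\le e^{e-1}<6$. The unconditional probability is thus at most $7n^{-14}$.

If $J=1$, then $Y_1=\theta$, and the same argument applies with $\theta$ in place of $Z_j$. It gives $|\langle v,\theta\rangle|\le t\le\sqrt q/4$ except with probability $7n^{-14}$.

**Step 3: Fingerprinting.** Suppose $J\ge2$, and let $X=\theta-\nu^{-1}\sum_jZ_j$. Its covariance with each $Y_j$ is $I-I=0$. By joint Gaussianity, $X$ is independent of all the $Y$'s and the other secrets, and hence of $v$. Its own covariance is $(1+J/\nu^2)I\preceq(J/\nu)^2I$. Therefore, except with probability $7(J+1)n^{-14}$,
$$|\langle v,\theta\rangle|\le|\langle v,X\rangle|+\nu^{-1}\sum_j|\langle v,Z_j\rangle|\le2tJ/\nu\le\sqrt q/4.$$

Take a union bound over the list, using $J\le n$, and compare with Step 1 on the event $\|\theta\|>\sqrt q/2$. We obtain
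$$\mathbb P\big(|\mathbb E_u[F\psi_\theta]|>\zeta\big)\le28n^{-5}+e^{-q/4}\le\zeta,$$
which proves part 2. ∎

In Cases 2–4 below, we show that every regular draw defines a valid instance on which
$$\mathcal E(\hat h^S)\ge c_0\alpha-\Upsilon,$$
where $c_0>0$ is absolute, $\Upsilon\ge0$ and $\mathbb E\Upsilon=O(n^{-2})$. Some regular draw then has conditional mean $\mathbb E[\Upsilon\mid\text{draw}]=O(n^{-2})$. Since $\alpha\ge1/n$, that draw proves the theorem.

To verify TNC we use the following consequence of (3). Suppose $h^*$ is the Bayes classifier, and the margin $|\mathbb E[y\mid x]|$ equals $\lambda\le1$ on a set of mass at most $r$ and equals $1$ elsewhere. Then every classifier $h$ satisfies
$$\mathrm{Dis}(h,h^*)\le\min\{r,\mathcal E(h)/\lambda\}+\mathcal E(h)\le(1+r^{1-\tau}\lambda^{-\tau})\,\mathcal E(h)^\tau.\tag{8}$$

#### Case 1: $a\ge\alpha/5$, in any setting

Give region 1 mass $\alpha/5$, and label it without noise by $h_{1,1,\theta}$ or $h_{1,1,-\theta}$ for a fixed $\theta$. Both distributions satisfy TNC. Every hypothesis has excess risk at most $a$, so the same fixed teachers are admissible for both. Since $\ell$ is odd, the two labelings are opposite almost everywhere on the region. The student's expected excess risk is at least $\alpha/10$ for one of them.

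#### Case 2: $\kappa\le1$, in any setting

Use $M=1$ group, associated with $(1,1)$. Give region 1 mass $\omega=L^{\tau/(2-\tau)}\ge\alpha$. Let the Bayes classifier be $h^*=h_{1,1,\theta_1}$, with margin $\lambda=a^{1-\tau}\le1$ on the band and margin $1$ elsewhere.

The band has mass at most $\omega\kappa/16\le a^\tau/16$, so (8) gives TNC with $\eta=2$. Each teacher has excess risk at most $a/16+n^{-2}\le a$.

Put $F(u)=\mathbb E_\sigma[\sigma_1\hat h^S(1,\sigma,u)]$. Counting only mistakes outside the band,
$$\mathcal E(\hat h^S)\ge\omega\Big(\frac12-\frac1{16}-\frac12\big|\mathbb E_u[F\psi_{\theta_1}]\big|\Big).$$
Lemma 9 completes this case.

In setting (a), $\kappa>1$ implies $a\ge\alpha$, so that setting is finished. From now on $\kappa>1$ and
$$L^{1/(2-\tau)}\le a<\alpha/5.\tag{9}$$

#### Case 3: setting (b)

We first claim that
$$\kappa\le1/\alpha\qquad\text{and}\qquad\kappa^{1-\tau}a^{-\tau}\le1/\alpha.\tag{10}$$
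The first inequality follows from $\kappa=a^{2-\tau}/L$, $a\le\alpha$ and $\alpha^{3-\tau}\le L$. For the second, write
$$\kappa^{1-\tau}a^{-\tau}=L^{\tau-1}a^{\tau^2-4\tau+2}.$$
If $\tau\le2-\sqrt2$, the exponent of $a$ is nonnegative, and we substitute $a\le\alpha=L^{1/(3-\tau)}$. Otherwise it is negative, and we substitute $a\ge L^{1/(2-\tau)}$. Both substitutions give exactly $1/\alpha$.

Give all $N$ regions mass $\omega=1/N\in[\alpha/5,\alpha/4]$. Use $M=\lceil\kappa\rceil\le2\kappa\le N$ groups, with group $b$ associated with $(b,1)$. For $b\le M$, let $s_b=\sigma_1\psi_{\theta_b}(u)$, and let $W_b$ be the part of region $b$ where $s_b=-1$ or $u\in\mathcal B_b$.

Let the Bayes classifier be $h^*=h_{1,1,\theta_1}$, with margin $\lambda=a/(4\omega)\le1$ on $W=\bigcup_bW_b$ and margin $1$ elsewhere. Outside $W$ the label is always $+1$. By (10),
$$(M\omega)^{1-\tau}\lambda^{-\tau}\le4\omega\,\kappa^{1-\tau}a^{-\tau}\le1,$$
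so (8) gives TNC with $\eta=2$.

A teacher from group $b$ differs from $h^*$ only in regions $1$ and $b$. Outside $W$, it differs on mass at most $n^{-2}$. Its excess risk is therefore at most $2\omega\lambda+n^{-2}\le a$.

A proper student predicts $-1$ on half of some region $b$. If $b>M$, its excess risk is at least $\omega/2$. If $b\le M$, it predicts $-1$ while $s_b=+1$ on a fraction $(1-c_b)/4$ of the region, where $c_b=\mathbb E_{\sigma,u}[\hat h^S(b,\sigma,u)\,s_b]$. Removing the band, in either case
$$\mathcal E(\hat h^S)\ge\frac{3\omega}{16}-\frac\omega4\sum_{b\le M}|c_b|.$$
Lemma 9 gives $\mathbb E|c_b|\le2n^{-4}$, which completes this case.

#### Case 4: setting (c)

Let $r=a^\tau$, so that $\alpha\le r\le1$ by (9). We claim that
$$a^{1-2\tau}\alpha^3\le L,\qquad\text{equivalently}\qquad\kappa\le ar/\alpha^3.\tag{11}$$
For $\tau\le1/2$, the left side is at most $\alpha^{4-2\tau}=L$. For $\tau>1/2$, (9) bounds it by $L^{(1+\tau)/(2-\tau)}\le L$.

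Give each of the first $B=\lfloor1/r\rfloor\le N$ regions mass $\omega=r/2$, and give $x_\bullet$ mass $a/2$. Let $G$ be the least odd integer that is at least $(r/\alpha)^2$, so $G\le3(r/\alpha)^2\le3n^2$. Use $M=BG\le3n^2$ groups, indexed by the pairs $(b,i)$ with $b\le B$ and $i\le G$. Since $M\ge r/(2\alpha^2)$, (11) gives
$$\kappa/M\le2a/\alpha\le1.$$

In region $b$, define the label by
$$y=\mathrm{Maj}(s_1,\dots,s_G),\qquad s_i=\sigma_i\psi_{\theta_{b,i}}(u).$$
Given $u$, the $s_i$ are independent uniform signs. The second and fourth moments of their sum show that $\mathbb E[s_1\mathrm{Maj}(s)]=\mathbb E|\sum_is_i|/G$ lies between $(3G)^{-1/2}$ and $G^{-1/2}$. Hence
$$A:=\tfrac\omega2\,\mathbb E[s_1\mathrm{Maj}(s)]\in[\alpha/12,\ \alpha/4].$$

Take $h^*=h_{1,1,\theta_{1,1}}$. The label has mean zero on each region, so for $b\le B$ and $i\le G$,
$$\mathcal E(h_{b,i,\theta})=2A\;\mathbb P_u(\psi_\theta\ne\psi_{\theta_{b,i}})+\tfrac a2\,\mathbb 1\big((b,i)\ne(1,1)\big).$$
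All other hypotheses have excess risk $A+a/2$. In particular, $h^*$ is optimal in the class. Each teacher has excess risk at most
$$2A\Big(\frac\kappa{16M}+n^{-2}\Big)+\frac a2\le\frac a{16}+n^{-2}+\frac a2\le a.$$

Next we check (2) for $h=h_{b,i,\theta}$.

- If $(b,i)\ne(1,1)$, then $\mathcal E(h)\ge a/2$ and $\mathrm{Dis}(h,h^*)\le r+a/2\le3(a/2)^\tau$.
- If $(b,i)=(1,1)$, let $z=\mathbb P_u(\psi_\theta\ne\psi_{\theta_{1,1}})$. Then $\mathcal E(h)=2Az\ge az/2$ and $\mathrm{Dis}(h,h^*)=a^\tau z/2\le(az/2)^\tau$.

It remains to bound the student's risk. The martingale decomposition of majority has the form
$$\mathrm{Maj}(s)=\sum_{i\le G}s_i\,D_i(s_1,\dots,s_{i-1}),\qquad|D_i|\le1.$$
Put $F_{b,i}(u)=\mathbb E_\sigma[\hat h^S(b,\sigma,u)\,\sigma_iD_i]$. This function is computed from the student and from secrets other than $\theta_{b,i}$. Since $h^*$ is correct on both atoms,
$$\mathcal E(\hat h^S)\ge A-\frac\omega2\sum_{b\le B}\sum_{i\le G}\big|\mathbb E_u[F_{b,i}\,\psi_{\theta_{b,i}}]\big|.$$
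By Lemma 9, the subtracted term has expectation at most $\omega BGn^{-4}=O(n^{-2})$. This completes the last case. ∎

## Appendix B. Technical Lemmas

**Lemma 10 (Uniform convergence; Boucheron et al., 2005, Section 3 and Theorem 5.1).** *Suppose a family of sets has at most $\Pi$ traces on any $2m$ points. Let $P_m$ be the empirical measure of $m$ i.i.d. draws from $P$, and put $\Gamma'=\log(8\Pi/\beta)$. With probability at least $1-\beta$, every set $U$ in the family satisfies*
$$|P(U)-P_m(U)|\le C\Big(\sqrt{\min\{P(U),P_m(U)\}\,\Gamma'/m}+\Gamma'/m\Big).$$
*Moreover, for an absolute constant $C_0$, any ERM on at least $C_0(d+\log(1/\beta))$ i.i.d. examples has excess risk at most $1/24$ with probability at least $1-\beta$.*

**Lemma 11 (ERM under the Bernstein condition; Massart and Nédélec, 2006; Hanneke, 2014, Chapter 3).** *Under (2), with probability at least $1-\beta$, every ERM $\hat h$ on $s$ i.i.d. examples satisfies*
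$$\mathcal E(\hat h)\le C_\eta\Big(\frac{d\log(2s)+\log(1/\beta)}s\Big)^{1/(2-\tau)},$$
*where $C_\eta$ depends only on $\eta$.*

**Lemma 12 (Concentrated DP; Bun and Steinke, 2016).**

1. *An $(\epsilon_0,0)$-DP algorithm is $(\epsilon_0^2/2)$-zCDP.*
2. *Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $s$ is $(s^2/2\sigma^2)$-zCDP.*
3. *zCDP is preserved by post-processing, and its parameters add under adaptive composition.*
4. *$\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*
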